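# A short proof of the Goldenshluger–Lepski risk bound for selecting linear estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenshluger and Lepski bounded the risk of a rule that selects among linear estimators with commuting weights, given a majorant of their stochastic errors. This note derives the bound from one inequality and a three-line computation. The auxiliary estimators need not be symmetric. The constants 3, 5, 3, 2 become 2, 3, 2, 1, and none of these can be lowered for this rule in the general setting. The majorant is the one used in the original proof; a misprinted index in its definition is corrected.

**Key words.** Estimator selection, linear estimators, commuting weights, majorant, oracle inequality.

## 1. Introduction

Let $(\mathcal X,\mathcal B,\mathbf P_f,\ f\in\mathbb F)$ be a statistical experiment, where $\mathbb F$ lies in a linear space $\mathbb F_0$ of real functions on a measurable space $D$. The sample size is arbitrary and is omitted from the notation. Given a semi-norm $\ell$ on $\mathbb F_0$ and a number $q\ge1$, the risk of an estimator $\hat f$ is
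$$
\mathcal R_\ell[\hat f;f]=\big\{\mathbf E_f[\ell(\hat f-f)]^q\big\}^{1/q}.
$$
This covers pointwise and $\mathbb L_p$ estimation in the regression, white noise and density models.

Goldenshluger and Lepski [4] proposed a data-driven choice $\hat K$ from a family $\{\hat f_K,\ K\in\mathcal K\}$ of linear estimators with commuting weights. Their main result, Theorem 1 of [4], is
$$
\mathcal R_\ell[\hat f_{\hat K};f]\le\inf_{K\in\mathcal K}\Big\{\mathcal R_\ell[\hat f_K;f]+3\mathcal E_K+5\big(\mathbf E_f[M_K^*]^q\big)^{1/q}\Big\}+3\delta+2\tau. \tag{1}
$$
Here $\mathcal E_K$ is a bias term, $M^*_K$ comes from a majorant of level $\delta$, and $\tau$ is the tolerance in minimizing the selection criterion $\hat R_K$. The definitions are given below.

**Earlier proofs.** The known arguments compare $\hat f_{\hat K}$ with $\hat f_K$ through an auxiliary estimator $\hat f_{\hat K\otimes K}$. A noise-free version of this comparison is in [2, Section 2.2]. With noise, the comparison leaves a term $M^*_{\hat K}$, the majorant at the selected weight. Two ways of handling it are relevant here.

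The proofs in [3, Section 4.2] and [4] estimate this term separately. They bound the criterion from below by the majorant, and they use both the minimality of $\hat K$ and an upper bound on the criterion twice.

The shortest proofs known to me are those of Bertin, Lacour and Rivoirard [1, Section 2.1] and Lepski [5, Theorem 1]. They absorb the term into $\hat R_{\hat K}$, but they rely on the symmetry
$$
\hat f_{K\otimes K'}=\hat f_{K'\otimes K}\qquad\text{for all }K,K'\in\mathcal K. \tag{2}
$$
The theorem of [4] does not assume (2); see Remark 2 there.

Another abstract formulation is given in the survey [6]. As I recall, it also allows commutativity at the level of expectations only. I have not been able to compare its proof with the one below.

**The present proof.** It joins the noise-free argument of [2] to the absorption step of [1, 5]. The added observation is that absorption does not need (2): the inequality that bounds $\hat R_K$ holds for both orders of the product, so it can take the place of symmetry.

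Compared with [3, 4], this removes the lower bound on the criterion, the separate estimate of $M^*_{\hat K}$, and the second use of minimality. It also gives smaller constants. In the special case (2), the proof is about as long as that of [1], and I claim no gain there. The simplification concerns the full theorem.

Sections 2 and 3 contain the definitions, which come from [4]. Section 4 gives the theorem and its complete proof. Section 5, which the proof does not use, shows that the constants are sharp and that the corrected index is needed.

## 2. Linear estimators

### 2.1. Weights

Fix a $\sigma$-finite measure $\mu$ on $D$ and measurable sets $D_0\subseteq D_1\subseteq D$. Estimation takes place on $D_0$, so $\ell(g)$ depends only on the restriction of $g$ to $D_0$.

**Definition 1.** An estimator $\hat f_K$ is *linear* with kernel $K:D\times D\to\mathbb R$ if, for all $f\in\mathbb F$ and $x\in D$,
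$$
\mathbf E_f\hat f_K(x)=S_K(x):=\int_DK(t,x)f(t)\,\mu(dt).
$$
Its bias is $B_K=S_K-f$, and its stochastic error is $\xi_K=\hat f_K-S_K$.

**Definition 2.** A kernel $K$ is a *$D_1$-weight* if $\int_DK(t,x)\,\mu(dt)=1$ for $x\in D_1$, and $K(\cdot,x)$ vanishes outside $D_1$ for $x\in D_0$.

### 2.2. Commutative systems

The product of two weights is
$$
[K\otimes K'](t,x)=\int_{D_1}K(t,y)K'(y,x)\,\mu(dy).
$$

**Definition 3.** A set $\mathcal K$ of $D_1$-weights is a *commutative system* if $[K\otimes K'](\cdot,x)=[K'\otimes K](\cdot,x)$ holds $\mu$-a.e. for all $K,K'\in\mathcal K$ and $x\in D$.

Linear estimators $\hat f_K$ and $\hat f_{K\otimes K'}$ are given for all $K,K'\in\mathcal K$. Commutativity makes the expectations of the two sides of (2) equal, but the estimators themselves may differ.

The regularity conventions implicit in [4] remain in force:

- functions to which $\ell$ is applied lie in $\mathbb F_0$;
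- quantities under an expectation are measurable;
- Fubini's theorem applies to the double integral $S_{K\otimes K'}(x)$ for $x\in D_0$.

## 3. Majorants

**Definition 4.** Let $\delta>0$. Positive statistics $\{M_{K,K'},\ K,K'\in\mathcal K\}$ form a *$\delta$-majorant* if, for each $f\in\mathbb F$, there is a random variable $\zeta\ge0$ with $\mathbf E_f\zeta^q\le\delta^q$ such that
$$
\ell(\xi_{K\otimes K'}-\xi_{K'})\vee\ell(\xi_{K'\otimes K}-\xi_{K'})\le M_{K,K'}+\zeta\qquad\text{for all }K,K'\in\mathcal K. \tag{3}
$$

In [4], $\zeta$ is taken to be the smallest such excess, and it is assumed measurable.

**Remark 1.** In the text of [4] available to me, Definition 5 has $\ell(\xi_{K\otimes K'}-\xi_K)$ as the first entry of the maximum. This is a misprint: inequalities (15) and (16) in the proof there use exactly the two entries of (3).

Under (2), both entries of (3) equal the second entry of the printed maximum. In that case the theorem below also covers the printed definition. Without (2), the printed definition would make (1) false, as Section 5.2 shows.

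## 4. Selection rule and main result

### 4.1. Selection rule

The criterion of [4] is
$$
\hat R_K=\sup_{K'\in\mathcal K}\big[\ell(\hat f_{K\otimes K'}-\hat f_{K'})-M_{K,K'}\big]+2M_K^*,\qquad M_K^*=\sup_{K'\in\mathcal K}M_{K',K}. \tag{4}
$$
Given $\tau>0$, one selects a measurable $\hat K\in\mathcal K$ with
$$
\hat R_{\hat K}\le\inf_{K\in\mathcal K}\hat R_K+\tau. \tag{5}
$$

### 4.2. Main result

The bias term is
$$
\mathcal E_K=\sup_{K'\in\mathcal K}\ell\Big(\int_DK'(y,\cdot)B_K(y)\,\mu(dy)\Big).
$$

**Theorem 1.** *Let $\mathcal K$ be a commutative system of weights, let $\{M_{K,K'}\}$ be a $\delta$-majorant, and let $\hat K\in\mathcal K$ be measurable and satisfy (5). Then, for every $f\in\mathbb F$,*
$$
\mathcal R_\ell[\hat f_{\hat K};f]\le\inf_{K\in\mathcal K}\Big\{\mathcal R_\ell[\hat f_K;f]+2\mathcal E_K+3\big(\mathbf E_f[M_K^*]^q\big)^{1/q}\Big\}+2\delta+\tau. \tag{6}
$$
*In particular, (1) holds.*

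*Proof.* Fix $f$ and $K$, and put $b=\mathcal E_K+\zeta$. Let $K'\in\mathcal K$, and let $W$ be either $K\otimes K'$ or $K'\otimes K$. By commutativity and Fubini's theorem, $S_W-S_{K'}=\int_D K'(y,\cdot)[S_K(y)-f(y)]\,\mu(dy)$ on $D_0$. Adding $\xi_W-\xi_{K'}$ and using (3) gives
$$
\ell(\hat f_W-\hat f_{K'})\le b+M_{K,K'}. \tag{7}
$$
The choice $W=K\otimes K'$ shows that $\hat R_K\le b+2M_K^*$. Therefore
$$
\begin{aligned}
\ell(\hat f_{\hat K}-\hat f_K)
&\le b+M^*_{\hat K}+\ell(\hat f_{\hat K\otimes K}-\hat f_K)
&&\text{by (7) with }K'=\hat K,\ W=\hat K\otimes K,\\
&\le b+M_K^*+\hat R_{\hat K}
&&\text{by the term }K'=K\text{ in }\hat R_{\hat K},\\
&\le 2b+3M_K^*+\tau
&&\text{by (5).}
\end{aligned}
$$
Add $\ell(\hat f_K-f)$, apply Minkowski's inequality in $\mathbb L_q(\mathbf P_f)$, and take the infimum over $K$. ∎

**Remark 2.** The second line uses only one of the two copies of $M^*_{\hat K}$ in $\hat R_{\hat K}$. Thus, if the factor 2 in (4) is replaced by any $\varkappa\ge1$, the same proof gives (6) with $1+\varkappa$ in place of 3. In [4, Remark 2], the choice $\varkappa=1$ is proposed only under (2).

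## 5. Two examples

In this section $Z$ takes the values $\pm1$ with equal probabilities, $\mathbb F=\mathbb F_0$ consists of all real functions on $D=D_1=D_0$, and $\ell(g)=|g(0)|$.

### 5.1. Sharpness of the constants

**Proposition 1.** *Fix $q\ge1$. Suppose that Theorem 1 holds in full generality with nonnegative constants $c_1,\dots,c_5$ in place of the successive coefficients $1,2,3,2,1$ in (6). Then $c_1\ge1$, $c_2\ge2$, $c_3\ge3$, $c_4\ge2$ and $c_5\ge1$.*

*Proof.* Let $\mu$ be the counting measure on $D=\mathbb Z^2$, and take $r,e,m,\delta,\tau,\varepsilon\in(0,1)$. The observation is $Y=f+\delta Zg$, where $g(1,1)=1$, $g(0,1)=g(0,2)=2$, and $g=0$ elsewhere.

The weights $K_u(t,x)=\mathbf 1\{t=x+u\}$ satisfy $K_u\otimes K_v=K_{u+v}$, and the estimators $\hat f_{K_u}(x)=Y(x+u)$ are linear. Let $\mathcal K=\{K,L\}$, where $K=K_{(1,0)}$ and $L=K_{(0,1)}$. The left side of (3) never exceeds $\delta$. Hence
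$$
M_{K',K}=m+\varepsilon,\qquad M_{K',L}=\varepsilon,\qquad K'\in\mathcal K,
$$
is a $\delta$-majorant.

Put $s=r+2e+3m+\tau$, and choose $f$ with
$$
f(0,0)=0,\quad f(1,0)=f(2,0)=r,\quad f(1,1)=s-e,\quad f(0,1)=f(0,2)=s.
$$
Then $\mathcal R_\ell[\hat f_K;f]=r$, $\mathcal E_K=e$, and
$$
\hat R_K=|e+\delta Z|+2m+\varepsilon,\qquad
\hat R_L=\big(|e+3m+\tau+\delta Z|-m\big)_++\varepsilon\le\hat R_K+\tau.
$$
So $\hat K\equiv L$ satisfies (5). Its risk is at least $\mathbf E|s+2\delta Z|=\max\{s,2\delta\}$. It follows that
$$
\max\{r+2e+3m+\tau,\ 2\delta\}\le c_1r+c_2e+c_3(m+\varepsilon)+c_4\delta+c_5\tau.
$$
Fix each of $r,e,m,\delta,\tau$ in turn, and let the other five parameters tend to zero. ∎

### 5.2. The index in the definition of a majorant

Let $D=\{0,1\}$, let $\mu$ be the unit mass at $0$, and observe $Y(0)=f(0)$ and $Y(1)=Z$. For $i=0,1,2$, put
$$
K_i(0,x)=1,\qquad K_i(1,x)=i,\qquad \hat f_{K_i}(x)=\sum_{t\in D}K_i(t,x)Y(t)=f(0)+iZ.
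$$
These estimators are linear, and $K_i\otimes K_j=K_i$. The system is commutative because all its weights agree at $t=0$.

With the misprinted index described in Remark 1, both entries of the maximum vanish. Any constant $M_{K,K'}\equiv\varepsilon>0$ would then be a $\delta$-majorant. The criterion is $\hat R_{K_i}=\max_j|i-j|+\varepsilon$, so for $\tau<1$ the rule must select $K_1$, whose risk is $1$.

On the other hand, $K_0$ has zero risk and $\mathcal E_{K_0}=0$. Inequality (1) would give $1\le5\varepsilon+3\delta+2\tau$, which fails for small $\varepsilon,\delta,\tau$. The printed index therefore has to be corrected, and (3) is the form that the proof in [4] uses.

## References

Section and theorem numbers for [1], [2], [3] and [5] refer to the arXiv versions.

[1] K. Bertin, C. Lacour and V. Rivoirard, *Adaptive pointwise estimation of conditional density function*, Ann. Inst. H. Poincaré Probab. Statist., 52 (2016), pp. 939–980; arXiv:1312.7402.

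[2] A. Goldenshluger and O. Lepski, *Structural adaptation via $\mathbb L_p$-norm oracle inequalities*, Probab. Theory Related Fields, 143 (2009), pp. 41–71; arXiv:0704.2492.

[3] A. Goldenshluger and O. Lepski, *Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality*, Ann. Statist., 39 (2011), pp. 1608–1632; arXiv:1009.1016.

[4] A. V. Goldenshluger and O. V. Lepski, *General procedure for selecting linear estimators*, Teor. Veroyatn. Primen., 57 (2012), pp. 257–277. English version: *General selection rule from a family of linear estimators*, Theory Probab. Appl., 57 (2013), pp. 209–226.

[5] O. V. Lepski, *A new approach to estimator selection*, Bernoulli, 24 (2018), pp. 2776–2810. Preprint: *Some new ideas in nonparametric estimation*, arXiv:1603.03934.

[6] O. V. Lepski, *Theory of adaptive estimation*, in Proc. Int. Cong. Math. 2022, Vol. 7, EMS Press, pp. 5478–5498.
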